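\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amsthm,amssymb}
\usepackage[round]{natbib}

\newcommand{\xhdr}[1]{\vspace{1.7mm}\noindent{\bf #1.}}
\newcommand{\Tc}{\mathcal{T}_c}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}

\title{Submodularity of Diffusion Network Inference from a Single Exchange}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The infection times in a cascade can usually be explained by many propagation
trees. \citet{multitree} proved that the log-likelihood objective obtained by
summing over all these trees is submodular in the edges of the network, so that
a near-optimal network can be found greedily. Their argument evaluates the sum
with the directed matrix tree theorem and then compares marginal gains. In this
article, we prove their theorem without evaluating the sum: we take two trees
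and exchange the parents of one node. The proof is self-contained, uses no
determinants and works for arbitrary nonnegative transmission likelihoods.
\end{abstract}

\section{Introduction}
\label{sec:intro}

News, products and diseases spread along links that are rarely recorded. What
is recorded is a \emph{cascade}: the time at which each site, customer or
patient was reached. The network inference problem asks for a sparse network
that accounts for a collection of cascades.

Because a cascade does not say who infected whom, its likelihood is a sum over
propagation trees, and there can be factorially many of them. \citet{netinf}
asked whether this likelihood can be maximized efficiently. The main theorem of
\citet[Theorem~3]{multitree} says that the logarithm of the sum has diminishing
returns in the edges of the network. Their approximation algorithm rests on
this theorem, and our aim is to prove it more simply.

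\xhdr{Our approach to submodularity} Write $Z(G)$ for the total weight of the
trees that explain a cascade in a network $G$. Diminishing returns for $\log Z$
is the inequality
\[
Z(G'+a)\,Z(G)\le Z(G')\,Z(G+a),\qquad G\subseteq G',\quad a\notin G'.
\]
Both sides are sums over pairs of trees. On the left, the edge $a$ is available
to the first tree, and on the right, to the second. So whenever the first tree
uses $a$, we hand $a$ to the second tree and take in return the edge by which
the second tree enters the same node. No cycle can appear, since all edges
point forward in time.

\xhdr{Related work} \citet{netinf} and \citet{multitree} handle the sum over
trees with Tutte's directed matrix tree theorem. The same route is described in
the survey of \citet{survey} and used for Bayesian inference by \citet{gray}.

Both of our ingredients have precedents. The first is the standard fact that,
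in an acyclic graph, a spanning tree amounts to a free choice of one parent per
node. \citet{netinf} use it to find the most likely tree, \citet{netrate} write
their continuous-time likelihood node by node, and \citet{hms} use it to
enumerate increasing spanning forests. The second is the classical method of
proving an inequality by moving edges between two trees. \citet{abdesselam}
moves one edge between two increasing forests to prove log-concavity in the
number of edges. For undirected spanning trees, the inequality above is a form
of Rayleigh monotonicity \citep{choewagner}, and an exchange at a vertex of
degree two is one case in the inductive proof of \citet{cibulka}. Our
contribution is the observation that, for cascades, one such exchange proves
the whole theorem. We do not know of an earlier proof of this kind.

Section~\ref{sec:formulation} sets up the model and Section~\ref{sec:proposed}
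proves the theorem, together with its algorithmic consequences.
Section~\ref{sec:evaluation} compares the proof with the earlier one and
examines its scope, and Section~\ref{sec:conclusions} concludes.

\section{Problem formulation}
\label{sec:formulation}

We recall the model of \citet{multitree}, including its external source from
the start.

\xhdr{Data} Let $V$ be a finite set of nodes and $C$ a finite collection of
cascades. A cascade $c$ consists of a set $V_c\subseteq V$ of infected nodes
and a real infection time $t_v=t_v^c$ for each $v\in V_c$. A network is a set
$G\subseteq V\times V$ of directed edges. We write $+$ and $-$ for adding an
edge to a set and removing an edge from it.

\xhdr{Pairwise transmission likelihood} If $u,v\in V_c$ and $t_u<t_v$, a
transmission from $u$ to $v$ has likelihood $f(t_v|t_u;\alpha_{u,v})$. This may
be any nonnegative number. In addition, an external source $m\notin V$, with
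$t_m=-\infty$, can infect each node with likelihood $\varepsilon>0$. Dividing
by $\varepsilon$ gives the edge weights
\[
w_c(u,v)=\varepsilon^{-1}f(t_v|t_u;\alpha_{u,v}),\qquad w_c(m,v)=1 .
\]
Thus the edges that can carry cascade $c$ in network $G$ are
\[
E_c(G)=\{(m,v):v\in V_c\}\cup\{(u,v)\in G: u,v\in V_c,\ t_u<t_v\}.
\]

\xhdr{Likelihood of a cascade in a given network} Let $\Tc(G)$ be the set of
trees $T\subseteq E_c(G)$ that span $V_c\cup\{m\}$ and are directed away from
$m$. Put
\begin{equation}
\label{eq:Z}
w_c(T)=\prod_{(u,v)\in T}w_c(u,v),\qquad Z_c(G)=\sum_{T\in\Tc(G)}w_c(T).
\end{equation}
The star centered at $m$ has weight $1$, belongs to every $\Tc(G)$, and is the
only tree of the empty network. Hence $Z_c(G)\ge Z_c(\emptyset)=1$, and
$\log Z_c(G)$ measures the gain in log-likelihood of $G$ over the empty
network. Like \citet{multitree}, we leave the prior probability of a tree out
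of the objective; we return to it in Section~\ref{sec:evaluation}.

\xhdr{Network inference problem} For an integer $1\le k\le |V|^2$, the task is
to maximize
\begin{equation}
\label{eq:F}
F_C(G)=\sum_{c\in C}\log Z_c(G)
\end{equation}
over the networks with at most $k$ edges.

\section{Proposed proof}
\label{sec:proposed}

We need one fact about propagation trees.

\begin{lemma}
\label{lem:parents}
A set $T\subseteq E_c(G)$ belongs to $\Tc(G)$ if and only if exactly one edge
of $T$ enters each node of $V_c$.
\end{lemma}
\begin{proof}
In a tree, each node other than the root has one parent. Conversely, suppose
that each node of $V_c$ has one parent, and follow parents from any node. Time
strictly decreases, so the walk never repeats a node and must end at $m$.
\end{proof}

To match our notation with that of \citet{multitree}, note that multiplying out
$\prod_{v\in V_c}\sum_{u:(u,v)\in E_c(G)}w_c(u,v)$ produces one term for each
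choice of parents, that is, for each tree. Therefore
\begin{equation}
\label{eq:closed}
\log Z_c(G)=\sum_{v\in V_c}\log\sum_{u:(u,v)\in E_c(G)}w_c(u,v).
\end{equation}
This is their Eq.~(7). So $F_C$ is exactly their objective, and it can be
evaluated in $O(\sum_c|V_c|^2)$ operations. The proof below does not use
Eq.~\eqref{eq:closed}.

\xhdr{Efficient optimization} We have $F_C(\emptyset)=0$, and $F_C$ is monotone
because a larger network supports more trees. A set function $F$ is
\emph{submodular} if $F(G'+a)-F(G')\le F(G+a)-F(G)$ whenever $G\subseteq G'$
and $a\notin G'$.

\begin{theorem}[\citealp{multitree}]
\label{thm:main}
For every node set $V$ and every collection $C$ of cascades on $V$, the
function $F_C$ is submodular on the subsets of $V\times V$.
\end{theorem}
\begin{proof}
Let $G\subseteq G'$ and $a=(u,v)\notin G'$. It suffices to show, for each
cascade $c$, that
\begin{equation}
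\label{eq:pairs}
Z_c(G'+a)\,Z_c(G)\le Z_c(G')\,Z_c(G+a),
\end{equation}
since we can then take logarithms and sum over $c$. Define a map from
$\Tc(G'+a)\times\Tc(G)$ to $\Tc(G')\times\Tc(G+a)$ by
\[
(S,T)\longmapsto
\begin{cases}
(S,\ T) & \text{if } a\notin S,\\
(S-a+b,\ T-b+a) & \text{if } a\in S,
   \text{ where $b$ is the edge of $T$ entering $v$.}
\end{cases}
\]
Each infected node keeps exactly one parent in each set, so both are trees by
Lemma~\ref{lem:parents}. They lie in the required networks because
$b\in E_c(G)\subseteq E_c(G')$. The map preserves the product $w_c(S)\,w_c(T)$,
since edges only move from one tree to the other. It is injective: the second
tree of the image contains $a$ exactly when an exchange took place, and
exchanging the two edges that enter $v$ again recovers $(S,T)$.

Hence each term $w_c(S)\,w_c(T)$ on the left of Eq.~\eqref{eq:pairs} is matched
with its own equal term on the right. The unmatched terms on the right are
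nonnegative.
\end{proof}

The approximation guarantee now follows by the argument of \citet{nwf}, which
we repeat for completeness. Let $G_0=\emptyset$, obtain $G_{i+1}$ from $G_i$ by
adding an edge of largest marginal gain, and let $G^*$ be an optimal network
with at most $k$ edges. For $i<k$, monotonicity, Theorem~\ref{thm:main} and the
greedy rule give, in turn,
\begin{align*}
F_C(G^*)-F_C(G_i)&\le F_C(G_i\cup G^*)-F_C(G_i)\\
&\le\sum_{a\in G^*\setminus G_i}\bigl(F_C(G_i+a)-F_C(G_i)\bigr)
\le k\bigl(F_C(G_{i+1})-F_C(G_i)\bigr).
\end{align*}
Each step thus closes at least a fraction $1/k$ of the gap to the optimum, and
\[
F_C(G_k)\ge\bigl(1-(1-1/k)^k\bigr)F_C(G^*)\ge(1-1/e)\,F_C(G^*).
\]

\section{Evaluation of the proof}
\label{sec:evaluation}

We first say what has been saved, and then test the argument on variants of the
model.

\subsection{Comparison with the earlier proof}

\xhdr{Steps} \citet{multitree} go from the sum over trees to submodularity in
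three steps. They express the sum as a minor of a Laplacian by the matrix tree
theorem, which they quote. They order the nodes by time to make this minor
triangular, which yields a closed form. Finally, they compute the marginal gain
of an edge from the closed form and compare its values in two networks.

The last of these steps is already short, and the expansion leading to
Eq.~\eqref{eq:closed} can replace the first two. Even this shortened argument
has to evaluate the sum and then analyze the resulting formula. The exchange
does neither. It works directly on the definition in Eq.~\eqref{eq:Z}, and its
only estimate is to discard nonnegative terms.

\xhdr{Assumptions} We used no parametric form for $f$ and no common
transmission rate, and infection times need not be distinct. We also did not
use the condition $\varepsilon\le f(t_v|t_u;\alpha)$ imposed in the original
setting.

\subsection{Variants of the model}

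\xhdr{Most likely tree} Apply the map to a pair $(S,T)$ of maximum weight. Its
image has the same weight, so Eq.~\eqref{eq:pairs} also holds with
$\max_{T\in\Tc(G)}w_c(T)$ in place of $Z_c(G)$. This is the submodularity
theorem of \citet{netinf}, in the present model of external influence. One
proof therefore covers both the single-tree and the all-trees objectives.

\xhdr{Prior probability of a tree} Suppose that each network edge $d$ transmits
with probability $\beta_d\in(0,1)$. Multiply the weight of $T\in\Tc(G)$ by
$\beta_d$ for each $d\in G\cap T$, and by $1-\beta_d$ for each
$d\in G\setminus T$ that leaves an infected node. Our map changes neither how
many of the two networks contain $d$ nor how many of the two trees contain $d$.
It therefore preserves the product of these factors, and the resulting
log-likelihood is submodular too. It need not be monotone, since an edge from
an infected node to an uninfected one only contributes a factor $1-\beta_d$.
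We claim the greedy guarantee only for $F_C$.

\xhdr{Instantaneous transmissions} The strict time order in
Lemma~\ref{lem:parents} cannot be dropped. Suppose that three simultaneously
infected nodes $x,y,z$ were allowed to infect one another, with all weights
equal to $1$. Take $G=\{(x,y)\}$, $G'=G+(z,y)$ and $a=(y,x)$. We count choices
of parents and discard the one in which $x$ and $y$ choose each other:
\[
Z_c(G)=2,\qquad Z_c(G+a)=2\cdot2-1=3,\qquad
Z_c(G')=3,\qquad Z_c(G'+a)=2\cdot3-1=5 .
\]
Since $5\cdot2>3\cdot3$, Eq.~\eqref{eq:pairs} fails, although the matrix tree
theorem still applies to these networks.

\section{Conclusions}
\label{sec:conclusions}

We have given a direct proof of the submodularity theorem of \citet{multitree}.
Since infections move forward in time, two propagation trees of a cascade can
trade the parents of any node and remain trees. One such trade gives
diminishing returns, whether we sum over the trees or keep the most likely one.
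A closed form for the likelihood is useful for running the greedy algorithm,
but is not needed to prove that its output is near-optimal.

\end{document}
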